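\documentclass[letterpaper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{Resilience in Collaborative Optimization:\\ A Short Proof by Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report revisits a theorem of Gupta and Vaidya on Byzantine fault-tolerant optimization. Each of $n$ agents holds a convex differentiable cost function, up to $t$ agents are faulty, and a server must minimize the total cost of the others. The theorem says that this is possible {\em if and only if} the cost functions have a property called {\em $2t$-redundancy}. We give a self-contained proof of about one page. For sufficiency, the earlier search over nested subsets of agents is replaced by a vote: the server outputs any point that $n-t$ agents declare optimal. For necessity, we keep the original adversaries and reduce their analysis to one subtraction of gradients and one inequality.

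We also make the quantifiers of the theorem explicit, and show that they give an exact equivalence.
\end{abstract}

\section{Introduction}

In collaborative optimization, agents $1,\ldots,n$ hold cost functions $f_1,\ldots,f_n:\R^d\to\R$ and look for a minimizer of their sum. For example, $f_i(x)$ may measure how badly a state $x$ explains the readings of sensor $i$. A Byzantine faulty agent~\cite{lsp} can lie about its cost in any way it likes. Su and Vaidya, 2016~\cite{sv} therefore asked for a point in
\begin{align}
\arg\min_{x\in\R^d}\ \sum_{i\in S} f_i(x), \label{eqn:goal}
\end{align}
where $S$ is the unknown set of non-faulty agents. Gupta and Vaidya, 2020~\cite[Theorem 1]{gv} determined when such a point can be found (see also~\cite{gvpodc}). The purpose of this report is to simplify the proof of their theorem.

\subsection{System architecture}

We use the server-based model of~\cite{gv}. A trusted server exchanges messages with the agents and outputs a point of $\R^d$. At most $t$ agents are faulty, and $n>2t$. Neither computation nor message size is limited, so an agent may send its entire cost function. Algorithms may be interactive, and are deterministic.\footnote{The necessity proof also covers randomized algorithms that are correct with probability one. It involves finitely many executions, so one can fix random choices that succeed in all of them.}

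\subsection{Resilience and redundancy}

We call a list $f=(f_1,\ldots,f_n)$ of cost functions a {\em profile}. A profile is {\em admissible} if it meets the hypotheses of~\cite[Theorem 1]{gv}, collected below.

\begin{assumption}\label{asp}
Every $f_i$ is convex and differentiable, and $\sum_{i\in T}f_i$ attains its minimum for each non-empty set $T$ of agents.
\end{assumption}

\noindent\fbox{\begin{minipage}{0.97\textwidth}
\begin{definition}[$t$-resilience]\label{def:res}
An algorithm is {\em $t$-resilient on $f$} if its output belongs to~\eqref{eqn:goal} in every execution with true costs $f$ and at most $t$ faulty agents.
\end{definition}
\end{minipage}}
\medskip

For a set $A$ of agents, write $X_A=\bigcap_{i\in A}\arg\min f_i$.

\begin{definition}[$2t$-redundancy]\label{def:red}
A profile satisfies {\em $2t$-redundancy} if the sets $X_A$ with $|A|=n-2t$ are non-empty and all equal.
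\end{definition}

This is Definition 2 of~\cite{gv}. That paper also gives a second form of the definition. Our proof does not use it, but Appendix~\ref{app} checks that the two agree.

\subsection{Prior Work}

Gupta and Vaidya, 2020~\cite{gv} prove sufficiency by searching for $n-t$ agents and a point that minimizes the aggregate cost of every $n-2t$ of them. They prove necessity from two families of indistinguishable executions. The executions used below are theirs.

Liu, Gupta and Vaidya, 2021~\cite{lgv} treat approximate resilience, with redundancy defined through aggregate costs. Their algorithm solves a min--max problem over the same nested subsets. Their necessity argument is written for scalar functions whose aggregates have unique minimizers.

Liu and Vaidya, 2024~\cite{lv} recast the problem as one of set intersection. The reformulation in Lemma~\ref{lem} below is theirs (Properties B and C), and so is the idea of sending only sets of minimizers. They quote the necessity of $2t$-redundancy from the earlier work, and their server again searches over nested subsets. Section~\ref{sub:prior} describes the precedents for voting and compares the proofs.

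\medskip
\noindent{\bf Outline of the report:} Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:scope} explains the quantifiers in the theorem and the case $t=0$. Section~\ref{sec:sum} is a summary.

\section{Redundancy is Necessary and Sufficient}\label{sec:main}

We first restate $2t$-redundancy in terms of single points. A {\em common minimizer} of a profile is a point that minimizes each of its $n$ functions.

\begin{lemma}\label{lem}
Let $n>2t$. A profile satisfies $2t$-redundancy if and only if
\begin{itemize}
\item[\rm(R1)] it has a common minimizer, and
\item[\rm(R2)] every point that minimizes $n-2t$ of its functions is a common minimizer.
\end{itemize}
\end{lemma}

\begin{proof}
Every agent lies in some set $A$ of size $n-2t$, so the intersection of these sets $X_A$ is the set $X$ of common minimizers. Hence they are non-empty and equal exactly when $X\neq\emptyset$ and each of them is contained in $X$.
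\end{proof}

\begin{theorem}[Gupta and Vaidya]\label{thm}
Let $n>2t$ and $t\geq1$. For an admissible profile $f$, the $2t$-redundancy property is necessary and sufficient for $t$-resilience. Precisely:
\begin{itemize}
\item[\rm(a)] There is one algorithm, independent of $f$, that is $t$-resilient on $f$ whenever $f$ satisfies $2t$-redundancy.
\item[\rm(b)] If $f$ does not satisfy $2t$-redundancy, then there is an admissible profile $g$, which has a common minimizer, such that no algorithm is $t$-resilient on both $f$ and $g$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Sufficiency:} Part (a) is proved in Section~\ref{sub:algo}.

\medskip
\noindent{\bf Necessity:} For an algorithm $\Pi$, let $\Pi(h)$ denote its output when each agent $i$ follows $\Pi$ with input $h_i$. Faulty agents are free to behave in this way. So if $\Pi$ is $t$-resilient on $f$, then
\begin{align}
\Pi(h)\ \text{ minimizes }\ \sum_{i\in S}f_i
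\quad\text{whenever } |S|\geq n-t \text{ and } h_i=f_i \text{ for all } i\in S. \label{eqn:key}
\end{align}
The same holds with $g$ in place of $f$. By Lemma~\ref{lem}, there are two cases.

\medskip
{\em Case 1: (R1) fails.} Suppose that $\Pi$ is $t$-resilient on $f$, and let $z=\Pi(f)$ and $F=\sum_{j=1}^n f_j$. For each $i$, since $t\geq1$, \eqref{eqn:key} says that $z$ minimizes both $F$ and $F-f_i$. Thus
\[
\nabla f_i(z)=\nabla F(z)-\nabla(F-f_i)(z)=0 .
\]
By convexity $z$ is a common minimizer, a contradiction. So no algorithm is $t$-resilient on $f$, and we may take every $g_i$ to be zero.

\medskip
{\em Case 2: $f$ has a common minimizer $z$, but (R2) fails.} Then there are a set $A$ of $n-2t$ agents, a point $y\in X_A$, and an agent $k\notin A$ with $f_k(y)>f_k(z)$. Split the agents outside $A$ into sets $B$ and $C$ of size $t$, with $k\in B$. Let $q(x)=\|x-y\|^2$, and define $g$ and $h$ by the following table.
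\[
\begin{array}{c|ccc}
 & i\in A & i\in B & i\in C\\ \hline
f & f_i & f_i & f_i\\
h & f_i & f_i & q\\
g & f_i & q & q
\end{array}
\]
The functions of $g$ are convex and differentiable with common minimizer $y$, so $g$ is admissible. Suppose that $\Pi$ is $t$-resilient on $g$. As $h$ agrees with $g$ on $A\cup C$, the point $\Pi(h)$ minimizes $\sum_{i\in A}f_i+tq$, and therefore equals $y$. But $h$ agrees with $f$ on $A\cup B$, and comparing term by term gives
\begin{align}
\sum_{i\in A\cup B}f_i(y)\ >\ \sum_{i\in A\cup B}f_i(z). \label{eqn:ineq}
\end{align}
By~\eqref{eqn:key}, $\Pi$ is not $t$-resilient on $f$.
\end{proof}

\subsection{A $t$-resilient voting algorithm}\label{sub:algo}

\noindent{\bf Voting Algorithm:}
\begin{itemize}
\item {\em Step 1}: Each agent sends the server a set of points, and is said to {\em vote} for each point of that set. A non-faulty agent $i$ sends $\arg\min f_i$. A missing or malformed message counts as the empty set.
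\item {\em Step 2}: The server outputs a point with at least $n-t$ votes, selected by any fixed rule. If there is no such point, it outputs the origin.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
By (R1), some point receives the votes of all the non-faulty agents. So the output has at least $n-t$ votes, of which at least $n-2t$ come from non-faulty agents. By (R2), the output minimizes every $f_i$, and hence it belongs to~\eqref{eqn:goal}.
\end{proof}

As in~\cite{gv}, sufficiency needs neither convexity nor differentiability.

\subsection{Prior work on voting, and comparison of the proofs}\label{sub:prior}

{\bf Voting:} The count above is the one that lets a code of distance $2t+1$ correct $t$ errors~\cite{vl}, and the analogy with codes is already drawn in~\cite{gv}. Fawzi, Tabuada and Diggavi, 2014~\cite[Propositions 2 and 5]{ftd} use this count for linear state estimation, along with the split of $2t$ sensors into two halves. The closest rule appears in the iterative peer-to-peer algorithm of Liu and Vaidya, 2024~\cite[Theorem 2]{lv}, where an agent drops a point once more than $t$ neighbors reject it. Under $2t$-redundancy, the normalized algorithm of~\cite[Corollary 1]{gv} for non-negative costs also returns, in effect, a point with $n-t$ votes. It is analyzed there through a separate theory of weak resilience.

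\medskip
\noindent{\bf What the proof avoids:} The proof in~\cite{gv} works with the solution sets of aggregate costs. Both of its directions rely on a lemma stating that $\arg\min\sum_{i\in T}f_i=X_T$ whenever $X_T\neq\emptyset$.
\begin{itemize}
\item For sufficiency, the vote removes that lemma, the aggregate minimizations, and both levels of the subset search. Checking a candidate point takes $n$ membership tests. The rule in~\cite{gv} tests it against $\binom{n-t}{t}$ aggregate costs for each choice of $n-t$ agents. (We make no claim that a candidate can be found efficiently.)
\item For necessity, the original proof establishes the identity for every set of agents, uses it to rule out a strict inclusion between two intersections, and then extends the conclusion to larger subsets. Starting from a point that violates (R2), we need only inequality~\eqref{eqn:ineq} in place of these steps.
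\end{itemize}

\section{The Scope of the Theorem}\label{sec:scope}

This section is not part of the proof. It checks that Theorem~\ref{thm} has the full strength of the original.

\subsection{The role of the second profile}

The statement in~\cite{gv} leaves implicit the profiles on which an algorithm has to be correct. Neither extreme choice gives an equivalence.
\begin{itemize}
\item If only $f$ matters, a common minimizer can be built into the algorithm. For $n=3$, $t=1$ and $f=(0,0,x^2)$, the constant output $0$ is always correct, although (R2) fails.
\item If all admissible profiles matter, then by Case 1 there is no $t$-resilient algorithm at all, and necessity holds vacuously.
\end{itemize}
The proof in~\cite{gv} applies resilience to the given costs, and to one execution in which $t$ non-faulty agents have new costs with a unique minimizer. Part (b) records this. Case 1 uses the executions called $E_0$ and $E_i$ there, and Case 2 uses $E_C$ and $E_F$. So we ask no more of an algorithm than the original proof does.

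With these quantifiers, the two directions match exactly.

\begin{corollary}
Let $n>2t$ and $t\geq1$. An admissible profile $f$ satisfies $2t$-redundancy if and only if, for every admissible profile $g$ with a common minimizer, some algorithm is $t$-resilient on both $f$ and $g$.
\end{corollary}

\begin{proof}
The ``if'' direction is Theorem~\ref{thm}(b). Conversely, let $f$ satisfy $2t$-redundancy, and let $y$ be a common minimizer of $g$. Run the voting algorithm with a rule that selects $y$ whenever $y$ has at least $n-t$ votes. By Section~\ref{sub:algo}, it is $t$-resilient on $f$. On $g$, all the non-faulty agents vote for $y$, so the output is $y$, which is correct.
\end{proof}

\subsection{The case of no faulty agents}

The case $t=0$ is set aside as trivial in~\cite{gv}. Part (a) and its proof remain valid there, but necessity does not. The profile $(x^2,(x-1)^2)$ violates Definition~\ref{def:red}, yet without faults the server can always collect the costs and minimize their sum. Thus the hypothesis $t\geq1$ cannot be dropped from part (b).

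\section{Summary of the Results}\label{sec:sum}

We have given a short proof of the theorem of Gupta and Vaidya, in every dimension and without assuming unique minimizers.
\begin{itemize}
\item {\bf With $2t$-redundancy:} Some point gets $n-t$ votes, and every such point is a correct output.
\item {\bf Without $2t$-redundancy:} Either no point is correct for every possible set of faulty agents, or $t$ agents reporting a quadratic cost make a wrong point the only correct output for a second profile.
\end{itemize}

\appendix
\section{The Two Definitions of $2t$-Redundancy Agree}\label{app}

Definition 3 of~\cite{gv} requires that
\begin{align}
X_{\widehat S}=\arg\min\sum_{i\in S}f_i
\quad\text{whenever } \widehat S\subseteq S,\ \ |\widehat S|\geq n-2t,\ \ |S|\geq n-t. \label{eqn:alt}
\end{align}
The following equivalence is shown in~\cite[Appendix B]{gv}. We include a proof for completeness.

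\begin{lemma}
For $n>2t$, an admissible profile satisfies Definition~\ref{def:red} if and only if it satisfies~\eqref{eqn:alt}.
\end{lemma}

\begin{proof}
Assume~\eqref{eqn:alt}, and let $S$ be the set of all agents. Then every $X_A$ with $|A|=n-2t$ equals $\arg\min\sum_{i=1}^n f_i$, which is non-empty by Assumption~\ref{asp}.

Conversely, assume (R1) and (R2), and let $z$ be a common minimizer. The terms of $\sum_{i\in S}\bigl(f_i(x)-f_i(z)\bigr)$ are non-negative, and they all vanish exactly when $x\in X_S$. Since $z\in X_S$, the right side of~\eqref{eqn:alt} is $X_S$. By (R2), $X_S=X_{\widehat S}$.
\end{proof}

\end{document}
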